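# Persuading a Bandit Agent: Rare Interventions and Self-Confirming Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Lin (2023) study repeated Bayesian persuasion of a learning receiver. They observe that a sender who keeps one signaling scheme forever cannot do much better than in the classic model. We ask what happens when the sender may leave its scheme in a small fraction $\alpha$ of the rounds and the receiver judges each action by the average payoff it has obtained from it. The receiver may use any algorithm that is greedy in the limit and explores infinitely often, such as UCB, Gaussian Thompson sampling, or decaying $\varepsilon$-greedy. We assume that the prior has full support, that there are finitely many signals but more signals than actions, and that every action has a non-constant payoff and is uniquely optimal at some belief.

We prove three results about the sender's long-run utility. (1) For every $\alpha>0$, the sender can guarantee almost the *self-confirming value* with one strategy that works against all such receivers. This value is the optimum of a linear program in which a recommended action need only pay the receiver what it would pay at some belief where it is optimal. (2) The guarantee is tight as $\alpha\to0$. (3) Against a known deterministic receiver in the class, the sender's value is the optimum of a second linear program, in which the receiver need only get its pure maximin payoff.

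As an application, adding an arbitrarily rare payoff shock that affects nobody's preferences leaves the classic value unchanged, yet lets the sender approach the utility of choosing the action itself. We also show that the self-confirming and classic values agree for all priors and sender utilities exactly when the receiver's payoffs are affine in a single statistic of the state.

## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed sender chooses what to reveal to a receiver who best responds. Chen and Lin (2023) show that the sender's optimal utility $\mathrm{OPT}^{\mathrm{BP}}$ is stable, under a nondegeneracy assumption, when the receiver best responds only approximately. They then let the receiver learn. A fixed scheme still earns about $\mathrm{OPT}^{\mathrm{BP}}$ and not much more, while a time-varying scheme sometimes earns more. They ask when the sender cannot do much better than the classic value.

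Their learners score each action on all past rounds with the current signal, including rounds in which the action was not taken. A receiver who sees only its own payoffs can estimate such scores by importance weighting, as EXP3 does. The standard algorithms for stochastic bandits do something simpler: they average an action's payoff over the rounds in which it was taken. Against a fixed scheme, the two kinds of score have the same limit.

We show that, for the second kind of receiver, the upper bound for fixed schemes can fail for schemes that are fixed in all but an arbitrarily small fraction $\alpha$ of the rounds. We also find the value that replaces it. Following Chen and Lin, we consider both the worst and the best receiver for the sender.

**The worst receiver.** Suppose the sender knows only that the receiver tries every action infinitely often and, in the long run, almost always takes an action whose average is nearly the highest.

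**Example 1.1.** There are three states with prior $(\varepsilon,\varepsilon,1-2\varepsilon)$, where $\varepsilon$ is small. The sender gets $1$ from action $a$ and $0$ from action $b$. The receiver's payoffs are as follows.

| receiver | $\omega_1$ | $\omega_2$ | $\omega_3$ |
|---|---|---|---|
| $a$ | $1/4$ | $3/4$ | $1/2$ |
| $b$ | $0$ | $0$ | $1$ |

The classic value is $4\varepsilon$. If the sender always sends the same signal, then $a$ pays $1/2$ and $b$ pays almost $1$.

Now let the sender occasionally *repair* this signal. It first sends the signal only in state $\omega_1$, until both averages are somewhat below $1/2$. It then sends the signal only in state $\omega_2$, until $a$ is ahead. After that it sends the signal in every state again.

The receiver's experiments eventually reveal that $b$ is better. The sender waits until $b$ has been taken in a small constant fraction of all rounds, and only then repairs again. The average of $b$ now rests on linearly many samples. Experiments have vanishing frequency, so they need superlinear time to move it. As a result, repairs take up a small fraction of the time, and the sender's utility is close to $1$.

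What matters in the example is that $a$ pays $1/2$ at *some* belief where $a$ is optimal. We call a recommendation with this property *self-confirming*, and write $\mathrm{OPT}^{\mathrm{SC}}$ for the sender's best utility from such recommendations. Our first result is that, under Assumption 3.1, the sender can guarantee almost $\mathrm{OPT}^{\mathrm{SC}}$ for every $\alpha>0$. The sender does not need to know the receiver's algorithm or any rate of learning. Our second result constructs a receiver in the same class who concedes almost nothing more when $\alpha$ is small.

**The best receiver.** No sender strategy can push the long-run payoff of these receivers, on any frequently taken action, below their pure maximin payoff. Against a known deterministic algorithm such as UCB, this is the sender's only constraint.

**Application: when the classic value survives.** These formulas answer Chen and Lin's question for our receivers and for rare interventions. The sender's guarantee tends to the classic value for all priors and sender utilities if and only if the receiver's payoffs are affine in one statistic of the state. This always holds with two states and generically fails with more. At the other extreme, a rare shock that shifts all of the receiver's payoffs equally makes every recommendation that ignores the shock self-confirming.

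### 1.1 Related Works

Lin and Chen (2024) extend Chen and Lin (2023). They show that a no-swap-regret receiver holds the sender to the classic value, and that a mean-based receiver sometimes does not. Jain and Perchet (2024) also show that a sender can sometimes beat the persuasion value against a mean-based receiver. These examples follow the study of mean-based agents by Braverman et al. (2018) and Deng et al. (2019). Mean-based agents rank actions by their payoffs over all past rounds, so they differ from our receivers.

The closest techniques come from attacks on stochastic bandits. Jun et al. (2018) and Liu and Lai (2020) let an attacker alter the reward or the action after seeing the learner's choice. Our strategy against deterministic receivers adapts their idea of penalizing every unwanted choice.

In the same after-the-choice model, Wang et al. (2022) prove that a linear bandit is attackable exactly when another parameter preserves the target arm's reward and makes that arm best. Our self-confirming condition has the same form, but their proof does not apply here. Their attacker changes only the unwanted pulls, and their defender, LinUCB, is not required to follow per-action averages. Our sender moves before the receiver and changes no reward. Attackers who move first can be resisted by specially designed algorithms (Lykouris et al., 2018).

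The two steps of a repair come from Xu et al. (2021). Their attacker does not observe the choices. It first depresses all rewards and then rewards only the target arm, over a finite horizon. Mendelson and Tadmor (2025) also exploit the inertia of sample averages. We add a schedule of repairs that remains cheap forever against every algorithm in the class, and a receiver that shows the resulting value to be optimal.

Self-confirming equilibrium is due to Fudenberg and Levine (1993). It usually arises when an agent stops experimenting (Battigalli et al., 2019), as do the decoys that trap the greedy algorithm in Slivkins et al. (2025). Our receivers never stop experimenting, and it is the sender's rare interventions that sustain the self-confirming outcomes.

## 2 Model: An Agent Who Averages Its Own Payoffs

There are finite sets $\Omega$ of states and $A$ of actions, with $d=|A|\ge2$. The prior $\mu$ satisfies $\mu_{\min}=\min_\omega\mu(\omega)>0$. The sender's utility $u(a,\omega)$ and the receiver's utility $v(a,\omega)$ lie in $[0,1]$ and are extended linearly to beliefs. We fix a finite signal set $S\supseteq A\cup\{\bot\}$.

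For a scheme $\pi:\Omega\to\Delta(S)$, let $\pi(s)$ be the probability of signal $s$ and $\mu_s$ its posterior. A scheme is *direct* if it uses only signals in $A$. In that case, $U(\pi)$ is the sender's utility when all recommendations are obeyed.

In round $t=1,2,\dots$, the sender chooses a scheme $\pi^{(t)}$, knowing the entire past. A fresh state is drawn from $\mu$, and a signal is drawn from $\pi^{(t)}$. The receiver sees the signal, takes an action, and observes its own payoff. It sees neither the state nor the scheme. This is the partial-information model of Chen and Lin (2023).

**Receiver's behavior.** We usually look at one signal at a time and omit it from the notation. Let $n$ be the number of rounds so far with this signal, and let $N_c$ be the number of these in which action $c$ was played. Let $m_c$ be the average payoff of those plays, with $m_c=1$ if $N_c=0$. Put
$$L=\max_c m_c,\qquad M=\frac1n\sum_cN_cm_c\le L .$$
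A play of $c$ is *$\gamma$-greedy* if $m_c\ge L-\gamma$ just before it.

**Definition 2.1.** A receiver is *greedy in the limit with infinite exploration* (GLIE) if the following hold almost surely, against every sender strategy, for every signal that is sent infinitely often.

- **(E)** Every action is played infinitely often after the signal.
- **(G)** For every $\gamma>0$, only $o(n)$ of the first $n$ plays after the signal fail to be $\gamma$-greedy.

This is a frequency version of the condition of Singh et al. (2000). It imposes no rates.

**Example 2.1.** The following algorithms, run separately for each signal, are GLIE (see Appendix A):

- $\varepsilon_n$-greedy, with $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$;
- UCB, which maximizes $m_c+\sqrt{2\ln n/N_c}$;
- Gaussian Thompson sampling, which maximizes independent draws from $\mathcal N(m_c,1/(N_c+1))$.

**Sender's objective.** For a sender strategy $\sigma$ and a receiver $\rho$, let
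$$U(\sigma,\rho)=\liminf_{t\to\infty}\ \mathbb E\Big[\frac1t\sum_{\tau\le t}u(a^{(\tau)},\omega^{(\tau)})\Big].$$
We call $\sigma$ an *$\alpha$-perturbation* if there is a scheme $\pi$ such that, against every GLIE receiver,
$$\limsup_{t\to\infty}\frac1t\,\#\{\tau\le t:\pi^{(\tau)}\ne\pi\}\le\alpha\quad\text{almost surely}.$$
The maximin and maximax objectives are
$$\underline{\mathrm{OBJ}}(\alpha)=\sup_{\sigma:\ \alpha\text{-perturbation}}\ \inf_{\rho:\ \text{GLIE}}U(\sigma,\rho),\qquad \overline{\mathrm{OBJ}}=\sup_\sigma\ \sup_{\rho:\ \text{GLIE}}U(\sigma,\rho).$$
The second objective places no restriction on $\sigma$.

**Noise and deficits.** Given the past and the current scheme, signal and action, the state is distributed according to the signal's current posterior. By the martingale strong law, the total payoff of the first $N$ plays of an action after a signal differs from the sum of their conditional means by $o(N)$. We use this throughout. Asymptotic statements refer to a sample path outside a null set, with all parameters fixed.

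In particular, $m_c\to v(c,\mu_s)$ under a fixed scheme. By (G), a fixed scheme therefore earns at most $\mathrm{OPT}^{\mathrm{BP}}$.

The *deficit of $c$ at $y$* is $N_c(y-m_c)$. Each play of $c$ adds $y$ minus the realized payoff to it.

**Lemma 2.1.** *Consider a GLIE receiver and a signal that is sent infinitely often. Let $L_*=\liminf L$. For every $y<L_*$, every deficit at $y$ is at most $o(n)$. Hence $\liminf M=L_*$ and $\liminf(L-M)=0$.*

*Proof.* Take $\gamma>0$ with $y+\gamma<L_*$. A late play of an action with positive deficit is not $\gamma$-greedy, and it adds at most $1$ to the deficit. Any other play leaves the played action with deficit at most $1$. So (G) gives the first statement. Summing over actions gives $\liminf M\ge L_*$, and the rest follows from $M\le L$. ∎

## 3 Main Result: Persuading a Bandit Agent

**Assumption 3.1.** Every action is the receiver's unique best response to some belief, and no function $v(a,\cdot)$ is constant.

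The first part is weaker than the assumption of Chen and Lin (2023). The second part holds for generic payoffs.

Let $V(\nu)=\max_cv(c,\nu)$, and define
$$C_a=\{\nu\in\Delta(\Omega):v(a,\nu)=V(\nu)\},\qquad I_a=\{v(a,\nu):\nu\in C_a\},\qquad\theta=\max_a\min_\omega v(a,\omega).$$
Each $I_a$ is a compact interval. We compare three benchmarks. Each is the maximum of $U(\pi)$ over direct schemes, subject to a condition on every $a$ with $\pi(a)>0$.

| Benchmark | Condition |
|---|---|
| $\mathrm{OPT}^{\mathrm{BP}}$ (classic) | $\mu_a\in C_a$ |
| $\mathrm{OPT}^{\mathrm{SC}}$ (self-confirming) | $v(a,\mu_a)\in I_a$ |
| $\mathrm{OPT}^{\mathrm{IR}}$ (individually rational) | $v(a,\mu_a)\ge\theta$ |

Each condition implies the next. All three are linear in the joint distribution $q(\omega,a)$ of states and actions. For instance, the second reads
$$\sum_\omega q(\omega,a)\big(v(a,\omega)-\min I_a\big)\ge0,\qquad\sum_\omega q(\omega,a)\big(\max I_a-v(a,\omega)\big)\ge0.\tag{1}$$

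**Theorem 3.1.** *Under Assumption 3.1, for every $\alpha>0$,*
$$\mathrm{OPT}^{\mathrm{SC}}\ \le\ \underline{\mathrm{OBJ}}(\alpha)\ \le\ \overline{\mathrm{OBJ}}\ =\ \mathrm{OPT}^{\mathrm{IR}}.$$
*Moreover,*
$$\lim_{\alpha\downarrow0}\ \underline{\mathrm{OBJ}}(\alpha)=\mathrm{OPT}^{\mathrm{SC}}.$$

**Overview of the proof.** Let $\bar u_t$ be the sender's realized average utility after $t$ rounds. We prove three almost sure statements under Assumption 3.1.

**Lemma 3.2 (Lower bound).** *For all $\alpha,\varepsilon>0$, there is an $\alpha$-perturbation under which $\liminf\bar u_t\ge\mathrm{OPT}^{\mathrm{SC}}-\varepsilon$ against every GLIE receiver.*

**Lemma 3.3 (Upper bound).** *For every $\varepsilon>0$, there are a GLIE receiver and an $\alpha>0$ such that $\limsup\bar u_t\le\mathrm{OPT}^{\mathrm{SC}}+\varepsilon$ under every $\alpha$-perturbation.*

**Lemma 3.4 (Maximax value).** *Against a GLIE receiver, every strategy has $\limsup\bar u_t\le\mathrm{OPT}^{\mathrm{IR}}$. For every deterministic GLIE receiver and every $\varepsilon>0$, some strategy has $\liminf\bar u_t\ge\mathrm{OPT}^{\mathrm{IR}}-\varepsilon$ and uses one scheme in all but $o(t)$ rounds.*

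The theorem follows from these lemmas by Fatou's lemma, since UCB with a fixed tie-breaking rule is a deterministic GLIE receiver.

The lower bound uses the repairs of Example 1.1. For the upper bound, the receiver becomes suspicious of any leading action whose average is far from its interval $I_a$. It cannot simply abandon that action, because it must remain greedy. Instead it randomizes so that the action's average falls whenever the action is played often, while no other frequently played action is left behind.

### 3.1 Main Idea: Robustification over Time

**Feeding posteriors.** Put $p=\mu_{\min}/d$. Given any beliefs $(\nu_a)_{a\in A}$, the sender can *feed* them. In state $\omega$, it sends each $a$ with probability $p\,\nu_a(\omega)/\mu(\omega)$, and it sends $\bot$ otherwise. Signal $a$ then has probability $p$ and posterior $\nu_a$.

**Making constraints strict.** Interiors of sets of beliefs are taken in the affine hull of $\Delta(\Omega)$. By Assumption 3.1, each $C_a$ has nonempty interior, and $a$ is the unique best response there. The map $v(a,\cdot)$ sends this interior onto the interior of $I_a$.

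Feed one interior point of each $C_a$, and replace $\bot$ by a best response to its posterior. This gives a direct scheme $\pi^\circ$ in which every $a$ has positive probability and a posterior in the interior of $C_a$. Mixing a direct scheme with $\pi^\circ$, with weight $\varepsilon$ on $\pi^\circ$, costs the sender at most $\varepsilon$. This step is the robustification of Chen and Lin (2023).

**The cycle.** Let $\pi$ be a direct scheme. Fix $a$ with $\pi(a)>0$ and with $x=v(a,\mu_a)$ in the interior of $I_a$. We call the other actions *rivals*. Some interior point of $C_a$ gives $a$ the payoff $x$. Moving slightly from it in two opposite directions yields beliefs $\nu^-,\nu^+$ and a number $g\in(0,1]$ such that
$$v(a,\nu^-)\le x-g,\qquad v(a,\nu^+)\ge x+g,\qquad v(b,\nu^\pm)\le x-g\quad\text{for all }b\ne a .$$

Fix $0<h\le\min\{g/12,\,1/(12d)\}$. Signal $a$ cycles through three phases. In the stopping rules, $n$ is the current number of rounds with this signal.

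1. **Sink.** Use posterior $\nu^-$ until $L\le x-3h$.
2. **Lift.** Use posterior $\nu^+$ until $m_a\ge x-h$, $N_a\ge n/2$, and $m_b\le x-2h$ for every rival $b$.
3. **Normal.** Use posterior $\mu_a$ until some rival has been played at least $hn$ times in the current phase.

A sink and the following lift form a *repair*.

**Lemma 3.5.** *Suppose signal $a$ is sent infinitely often and follows the cycle, and the receiver is GLIE. Almost surely, for all large $n$, at most $Khn$ of the first $n$ rounds with this signal belong to a repair or have a rival played. The constant $K$ depends only on $g$ and $d$.*

*Proof.* Every repair ends. In an endless sink, (E) would make all averages converge to limits at most $x-g$. In an endless lift, $m_a$ would converge to at least $x+g$ and each $m_b$ to at most $x-g$, so (G) would give $N_a/n\to1$.

Up to time $n$, a normal phase contains at most $(d-1)(hn+1)$ rival plays. This proves the lemma if some normal phase never ends. Otherwise, let $n_1<n_2<\cdots$ be the times at which normal phases end. Define
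$$W=\sum_{b\ne a}N_b+N_a(m_a-x)^+\le n,\qquad Z_i=W(n_i)+6hn_i\le\tfrac32n_i .$$

We record four facts.

- Each round increases $W$ by at most $1$.
- A late normal phase ending at $n_i$ increases $W$ by at most $dhn_i$, because plays of $a$ in it have mean $x$.
- For the same reason, $m_a\ge x-h-o(1)$ throughout late normal phases.
- At time $n_i$ we have $N_a\ge n_i/2-dhn_i\ge n_i/3$, for large $i$.

**Claim 3.6 (Repairs are short).** *For large $i$, the repair that starts at $n_i$ lasts at most $6Z_i/g$ rounds.*

Suppose it lasts longer, and consider its first $\lfloor6Z_i/g\rfloor$ rounds. In these rounds $n=O(n_i)$. Hence the noise, and the number of plays that are not $h$-greedy, are $o(n_i)=o(Z_i)$.

The deficit of $a$ at $x-4h$ starts out negative. During the sink we have $L>x-3h$, so a play of $a$ while this deficit is positive is not $h$-greedy. During the lift, the deficit has negative drift. It is therefore always at most $o(n_i)$. Since $N_a\ge n_i/3$, we have $m_a\ge x-5h$ throughout. Consequently, every $h$-greedy play is of an action with average at least $x-6h$.

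Call a play *low* if it occurs in the sink or is a play of a rival. Let $Q$ be the number of low plays. The low plays of any action $c$ are an initial segment of its plays in the repair. Each of them decreases $N_c(m_c-x+6h)$ by at least $g-6h\ge g/2$ in conditional mean. This quantity is nonnegative just before the last $h$-greedy low play of $c$, if there is one. At time $n_i$, the positive parts of these quantities sum to at most $Z_i$. Therefore
$$Q\le2Z_i/g+o(Z_i).$$

It remains to count the plays of $a$ in the lift. We check the three stopping conditions.

- Rivals enter the lift with averages at most $x-3h$ and then receive means at most $x-g$. Their counts tend to infinity, so their averages stay below $x-3h+o(1)\le x-2h$.
- The deficit of $a$ at $x-h$ enters the lift at no more than $4h(n_i+Q)$. Each play of $a$ decreases it by at least $g$ in conditional mean.
- The condition $N_a\ge n/2$ holds once $a$ has been played $W(n_i)+Q$ times in the lift.

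So the number of plays of $a$ in the lift is at most
$$\max\{4h(n_i+Q)/g,\ W(n_i)+Q\}+o(Z_i)\le3Z_i/g+o(Z_i).$$
The rounds under consideration thus number at most $5Z_i/g+o(Z_i)$. This contradiction proves the claim.

**Claim 3.7 (Repairs are rare).** *We have $n_{i+d}/n_i\to\infty$.*

Among the normal phases that end at $n_i,\dots,n_{i+d}$, two are ended by the same rival $b$. At the start of the later one, $N_b\ge hn_i$ and $m_b\le x-2h$. That phase contains at least $hn_i$ plays of $b$, and each raises $m_b$ by at most $1/(hn_i)$.

The first $\lfloor h^2n_i/2\rfloor$ of these plays therefore occur while $m_b\le x-3h/2$. Since $m_a\ge x-h-o(1)$, none of them is $(h/4)$-greedy. By (G), $\lfloor h^2n_i/2\rfloor=o(n_{i+d})$, which proves the claim.

We now combine the claims. Claim 3.6 and the facts about $W$ give
$$Z_{i+1}\le(7/g)Z_i+(d+6)hn_{i+1}.$$
Applying this $d$ times,
$$Z_{i+d}\le(7/g)^d\big(Z_i+d(d+6)hn_{i+d}\big).$$
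By Claim 3.7, $Z_i=o(n_{i+d})$. Hence $Z_i\le K'hn_i$ for large $i$, where $K'$ depends only on $g$ and $d$.

Splitting the indices by their residues modulo $d$, Claim 3.7 also gives $\sum_{i:n_i\le n}n_i\le(d+o(1))n$. The number of rounds counted in the lemma is at most
$$\sum_{i:\,n_i\le n}(6K'/g+d)\,hn_i+dhn+O(1)\le Khn$$
for large $n$ and a suitable $K$. ∎

### 3.2 Lower Bounding: Proof of Lemma 3.2

Mix an optimal self-confirming scheme with $\pi^\circ$. This gives a direct scheme $\pi$ with $U(\pi)\ge\mathrm{OPT}^{\mathrm{SC}}-\varepsilon/2$. Every $a$ has positive probability under $\pi$, and $v(a,\mu_a)$ lies in the interior of $I_a$.

Run the cycle for every $a\in A$, with a common small $h$. If all signals in $A$ are in normal phases, the sender uses $\pi$. Otherwise it feeds each signal the posterior prescribed by that signal's phase. In every round, signal $a$ has probability at least $\min\{p,\pi(a)\}$, so Lemma 3.5 applies to it.

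In each feeding round, a signal under repair is sent with probability at least $p$. By Lemma 3.5 and the strong law, there are $O(ht)$ feeding rounds up to a large time $t$. There are also $O(ht)$ disobeyed recommendations. The constants depend neither on $h$ nor on the receiver.

In the rounds that use $\pi$, obedience would give the sender an average utility tending to $U(\pi)$. Hence $\liminf\bar u_t\ge U(\pi)-O(h)$. For small $h$, the strategy is an $\alpha$-perturbation with the required utility. ∎

### 3.3 Upper Bounding: Proof of Lemma 3.3

Fix $\eta\in(0,1)$, and set
$$\zeta=\eta/5,\qquad v^*=\min_\nu V(\nu),\qquad F_0=v^*-3\zeta .$$
We relax $I_a$ to
$$I_a^\eta=\{\ell\in\mathbb R:\ V(\nu)\le\ell+\eta\text{ and }v(a,\nu)\ge\ell-\eta\text{ for some belief }\nu\}.$$
Let $\delta(\eta)$ be the largest distance from a point of $I_a^{2\eta}$ to $I_a$, over all $a$. By compactness, $\delta(\eta)\to0$ as $\eta\to0$.

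**Claim 3.8.** *Let $\ell>v^*-\eta$ and $B=\{a:\ell\notin I_a^\eta\}$. If $v(c,\nu)<\ell+\eta$ for all $c\notin B$, then $v(a,\nu)<\ell-\eta$ for all $a\in B$.*

*Proof.* By the definition of $B$, it suffices to show $V(\nu)<\ell+\eta$. Suppose otherwise. The segment from a minimizer of $V$ to $\nu$ then contains a belief $\nu'$ with $V(\nu')=\ell+\eta$. A best response $c$ to $\nu'$ is not in $B$. So $v(c,\cdot)<\ell+\eta$ at both ends of the segment, which contradicts $v(c,\nu')=\ell+\eta$. ∎

**The receiver.** The receiver knows $v$ and treats each signal separately. It divides the rounds with a given signal into epochs $k=1,2,\dots$. Epoch $k$ begins with $k^3$ exploratory plays of every action and continues with $2^k$ blocks of $k^2$ rounds each.

In epoch $k$ we have $n=\Theta(2^kk^2)$. During its blocks, $N_c\ge k^4/4$ for all $c$, so one block changes an average by at most $4/k^2$. Its exploration changes each $m_c$ and $\ln N_c$ by $O(1/k)$.

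The receiver may have one *audit* open. An audit has a level $\ell$ and a set of suspects $B=\{a:\ell\notin I_a^\eta\}$. When no audit is open, $B=\emptyset$. At the start of each block, the receiver takes the following steps.

1. If an audit is open and either $L<\ell-\zeta$ or $M>\ell+\zeta$, close it.
2. Suppose no audit is open and $j-1$ audits have been opened so far. If $L>v^*-\eta$ and $L-M\le1/j$, open audit $j$ with level $\ell=L$.
3. Choose a *leader* $a$ with $m_a=L$.
   - If $L\le F_0$, run a test with threshold $F=F_0$. This is a *floor test*.
   - Otherwise, if $a\in B$ and $L\le\ell+2\zeta$, run a test with threshold $F=L$. This is an *audit test*.
   - Otherwise, play $a$ for the whole block. This is a *plain block* of $a$.

A test lasts for the block. Each $c\notin B$ has a *debt* $D_c$, which starts at $0$. In each round, the receiver either selects some $c\notin B$ or *passes*. The probabilities are proportional to $e^{-\zeta D_c}$ for $c$, and to $w=4^{-k}$ for passing. If it selects $c$, it plays $c$ and adds $F-v(c,\omega)$ to $D_c$. If it passes, it plays the leader and leaves the debts unchanged. These rules use only observed payoffs.

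The next three claims hold against any sender. If a signal stops being sent, all later increments for that signal are read as zero.

**Claim 3.9.** *Condition on the history at the start of a test. Let $\lambda(\omega)$ be the expected number of passes in state $\omega$, and let $|\lambda|=\sum_\omega\lambda(\omega)$. Either $|\lambda|\le w/\zeta^2$, or the belief $\nu=\lambda/|\lambda|$ satisfies $v(c,\nu)\le F+2\zeta$ for all $c\notin B$.*

*Proof.* Fix $c\notin B$. In each round, $\Pr[\text{select }c]=e^{-\zeta D_c}\Pr[\text{pass}]/w$, and the selection is independent of the current state $\omega$. Given the past and $\omega$, the expected increase of $e^{\zeta D_c}$ is therefore
$$\frac{\Pr[\text{pass}]}{w}\Big(e^{\zeta(F-v(c,\omega))}-1\Big)\le\frac\zeta w\Pr[\text{pass}]\,\big(F+\zeta-v(c,\omega)\big).$$
Here we used $F\in[0,1]$ and $e^z\le1+z+z^2$ for $|z|\le1$. The total increase over the test is at least $-1$. Hence
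$$\sum_\omega\lambda(\omega)\big(v(c,\omega)-F-\zeta\big)\le w/\zeta .$$
If $|\lambda|>w/\zeta^2$, dividing by $|\lambda|$ gives the claim. ∎

**Claim 3.10.** *The following hold almost surely.*

*(a) All debts in epoch $k$ are at most $O(k)$.*

*(b) Only finitely many passes occur in floor tests.*

*(c) Fix $J$ and an action $a$. Consider stretches of time between block boundaries that lie in epochs $k-J,\dots,k$, lie in one audit with $a\in B$, and contain no plain block of $a$. Uniformly over these stretches, $m_a+\zeta\ln N_a$ increases by at most $o(1)$ as $k\to\infty$.*

*Proof.* (a) An action with $e^{-\zeta D_c}\le w^2$ is selected with probability at most $w$. Since $\sum_k2^kk^24^{-k}<\infty$, this happens finitely often. Afterwards, $D_c\le(2/\zeta)\ln(1/w)+1=O(k)$.

(b) We rule out the second alternative of Claim 3.9. It gives a belief $\nu$ with $v(c,\nu)\le F_0+2\zeta<v^*$ for all $c\notin B$. If an audit is open, then $v^*<\ell+\eta$. Claim 3.8 then gives
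$$v(a,\nu)<\ell-\eta<L\le F_0<v^*\quad\text{for all }a\in B .$$
Whether or not an audit is open, we get $V(\nu)<v^*$, which is impossible. So the expected total number of passes in floor tests is at most $\sum_k2^k4^{-k}/\zeta^2<\infty$.

(c) Consider an audit test with leader $a$. It starts with $m_a=F$ and $N_a=N$, say, and plays $a$ only on passes. The number $P$ of passes is at most $k^2\le2\sqrt N$. The increase of $m_a+\zeta\ln N_a$ is
$$\frac{\sum_{\text{passes}}(v(a,\omega)-F)}{N+P}+\zeta\ln\Big(1+\frac PN\Big).$$
Once $4/k^2\le\zeta$, we have $P/N\le\zeta$, and this increase is at most
$$Y=\frac1N\sum_{\text{passes}}\big(v(a,\omega)-F+2\zeta\big).$$

We have $\ell-\zeta\le F\le\ell+2\zeta$, so $F+2\zeta<\ell+\eta$. Under the second alternative of Claim 3.9, Claim 3.8 gives $v(a,\nu)<\ell-\eta\le F-4\zeta$, and thus $\mathbb E[Y\mid\text{past}]\le0$. Under the first alternative, $\mathbb E[Y\mid\text{past}]=O(w)$. So the positive parts of these conditional means have a finite sum over all audit tests with leader $a$.

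Also $Y^2\le4P^2/N^2\le8P/N^{3/2}$. Each test raises $N_a$ from $N$ to $N+P\le3N$. Comparison with $\sum_rr^{-3/2}$ therefore bounds $\sum Y^2$ by a constant. The martingale $\sum(Y-\mathbb E[Y\mid\text{past}])$ is bounded in $L^2$, so it converges.

It follows that the sum of $Y$ over any run of consecutive late audit tests with leader $a$ is at most $o(1)$. By (b), the only other plays of $a$ in a late stretch are exploratory. They contribute $O((J+1)/k)$. ∎

**Claim 3.11.** *The receiver is GLIE. For every signal that is sent infinitely often, $\liminf M\ge F_0$.*

*Proof.* Property (E) holds by construction. For (G), we first show the following.

> $(*)$ Suppose $\max\{L,F_0\}\ge y$ at the start of every block in a stretch that ends at time $n$. Then each deficit at $y$ ends the stretch at no more than its initial positive part plus $o(n)$, uniformly in $y$ and the stretch.

Let $k$ be the last epoch of the stretch. Exploration adds $O(k^4)$ to a deficit in total, and passes in floor tests add $O(1)$. Every test has $F\ge y$, so the selections of $c$ in one test add at most its debt. Over all tests this is $O(k2^k)$.

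In all remaining plays, $c$ is the leader of a block that starts with $L>F_0$. Then $m_c\ge y$ at the start of the block, so its deficit at the end is at most $k^2$. Since $n=\Theta(2^kk^2)$, this proves $(*)$.

Taking $y=F_0$ from time $0$ gives $\liminf M\ge F_0$. It also shows that, at the start of every floor test,
$$N_c(L-m_c)=o(n)\quad\text{for all }c.\tag{2}$$

We next prove (2) at the start of an audit test. Suppose the test is in epoch $k$ and audit $j$, with leader $a$ and threshold $F=m_a\le\ell+2\zeta$. Fix $J$. Consider the stretch that ends now and begins at the later of two times: the opening of the audit, and the first block of epoch $k-J$.

From any block start in this stretch, move forward to the next plain block of $a$, or to the present if there is none. At that point $m_a\ge F$. By Claim 3.10(c), $m_a\ge F-o(1)$ at the block start we began from. Thus $(*)$ applies with some $y=F-o(1)$, and $L\ge y$ when the stretch begins.

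If the stretch begins at the opening of the audit, the opening rule bounds the initial deficits by $n/j$. In this case $j\to\infty$ with $n$, because the audit opened in the last $J+1$ epochs. Otherwise the initial deficits are $O(2^{-J}n)$. Letting $n\to\infty$ and then $J\to\infty$ proves (2).

Finally, fix $\gamma>0$. Exploration takes $o(n)$ rounds, and all plays in late plain blocks are $\gamma$-greedy. If a play of $c$ in a late test is not $\gamma$-greedy, then $L-m_c\ge\gamma/2$ at the start of that test. By (2), $N_c=o(n)$ at that play. Applying this to the last such play of each action proves (G). ∎

**Play against a perturbation.** Now let the sender use an $\alpha$-perturbation of a scheme $\pi$, where $\alpha>0$ is small in terms of $\eta$ and $d$. Fix a signal $s$ with $\pi(s)>0$, and put $x_c=v(c,\mu_s)$. By the strong law, at all large global times $t$,
$$N_c\,|m_c-x_c|\le2\alpha t\ \text{ for all }c,\qquad|n-\pi(s)t|\le2\alpha t.\tag{3}$$
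The second bound also holds when $\pi(s)=0$. Call $s$ *heavy* if $\pi(s)\ge\alpha^{1/4}$.

**Claim 3.12.** *After a heavy signal, the actions with $x_c\ge L_*+\zeta/2$ are together played at most $\sqrt\alpha\,t$ times, for all large $t$.*

*Proof.* Split $[L_*,L_*+\zeta/2]$ into $d+1$ equal intervals. One of them has no $x_c$ in its interior. Let $y$ be its midpoint and $r=\zeta/(4(d+1))$ its half-length. Put
$$H=\{c:x_c>y\},\qquad N_H=\sum_{c\in H}N_c,\qquad\beta=4\alpha/r .$$
By (3), $N_c>\beta t$ implies $|m_c-x_c|<r/2$.

Suppose $N_H>\sqrt\alpha\,t_0$ at a sufficiently large time $t_0$. We show by induction that $N_H>d\beta t$ for all $t\ge t_0$.

While this inequality holds, some $c\in H$ has $N_c>\beta t$, so $L>y+r/2$. An $r$-greedy play of $c\notin H$ then has $m_c>y-r/2\ge x_c+r/2$, and hence $N_c\le\beta t$. By (G), actions outside $H$ are played at most $(d\beta+\alpha)t$ times between $t_0$ and $t$. By (3), the signal is sent at least $\pi(s)(t-t_0)-4\alpha t$ times in that period. Therefore
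$$N_H\ge(\sqrt\alpha-d\beta-5\alpha)\,t>d\beta t$$
for small $\alpha$, which completes the induction.

It follows that $L>y>L_*$ forever, contradicting the definition of $L_*$. Since $H$ contains every action with $x_c\ge L_*+\zeta/2$, the claim follows. ∎

**Claim 3.13.** *After a heavy signal, every action $c$ with $x_c\notin I_c^{2\eta}$ has $\limsup N_c/t\le\sqrt\alpha$.*

*Proof.* Claim 3.12 and (3) give
$$\limsup M\le L_*+\zeta/2+O(\alpha^{1/4})<L_*+\zeta .$$
Suppose infinitely many audits are opened. Their levels lie between $L_*-o(1)$ and $\limsup M+o(1)$. A sufficiently late audit then never meets the closing condition, which is a contradiction.

The receiver also cannot remain without an audit forever. Indeed, Lemma 2.1 and Claim 3.11 give $L_*\ge F_0>v^*-\eta$ and $\liminf(L-M)=0$. These also hold along block starts, because $L$ and $M$ change by $o(1)$ between consecutive block starts.

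So one audit eventually stays open. Its level satisfies $|\ell-L_*|\le\zeta$, since $\liminf M=L_*$. If $c\notin B$ and $|x_c-\ell|\le2\zeta$, then $x_c\in I_c^{2\eta}$. Three cases remain.

*Case 1: $x_c>\ell+3\zeta/2$.* Claim 3.12 applies.

*Case 2: $x_c<\ell-2\zeta$.* Lemma 2.1 with $y=L_*-\zeta/2$, together with (3), gives $\limsup N_c/t\le4\alpha/\zeta$.

*Case 3: $c\in B$ and $x_c\le\ell+3\zeta/2$.* A plain block of $c$ starts only when $m_c>\ell+2\zeta$. By (3), $N_c\le4\alpha t/\zeta$ at such a time.

Fix $J$, and let $k$ be the current epoch. Go back to the later of two times: the end of the last plain block of $c$, and the first block of epoch $k-J$. At that point,
$$N_c\le\big(4\alpha/\zeta+O(2^{-J})+o(1)\big)t .$$
Since $m_c\in[0,1]$, Claim 3.10(c) shows that $\ln N_c$ has since increased by at most $(1+o(1))/\zeta$. Letting $t\to\infty$ and then $J\to\infty$ gives
$$\limsup N_c/t\le4\alpha e^{1/\zeta}/\zeta .$$

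For small $\alpha$, all three bounds are at most $\sqrt\alpha$. ∎

To finish the proof of Lemma 3.3, let $q$ be any limit point of the empirical joint distribution of states and actions. Its marginal on states is $\mu$. We sum the contributions of the signals to each constraint in (1).

Signals that are not heavy have total frequency $O(|S|\alpha^{1/4})$. After a heavy signal, Claim 3.13 shows that each action $c$ either has frequency at most $\sqrt\alpha$ or has $x_c$ within $\delta(\eta)$ of $I_c$. By (3), $q$ violates each constraint in (1) by at most
$$\delta(\eta)+O(|S|\alpha^{1/4}).$$
By compactness, the sender's best utility over such distributions tends to $\mathrm{OPT}^{\mathrm{SC}}$ as the allowed violation tends to $0$. Choosing first $\eta$ and then $\alpha$ small enough proves the lemma. ∎

### 3.4 The Maximax Value: Proof of Lemma 3.4

An action that attains $\theta$ always has average at least $\theta$, so $L\ge\theta$ for every signal. By Lemma 2.1, all deficits at $\theta$ are at most $o(t)$. Summing over signals, every limit point of the empirical distribution of states and actions is feasible for $\mathrm{OPT}^{\mathrm{IR}}$. This proves the upper bound.

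For the lower bound, mix an optimal scheme for $\mathrm{OPT}^{\mathrm{IR}}$ with $\pi^\circ$. The resulting scheme $\pi$ has $U(\pi)\ge\mathrm{OPT}^{\mathrm{IR}}-\varepsilon$ and gives every $a$ positive probability. It also satisfies
$$v(a,\mu_a)>\min_\omega v(b,\omega)\quad\text{for all }b\ne a,\tag{4}$$
because the optimal scheme satisfies (4) weakly and $\pi^\circ$ satisfies it strictly.

The receiver is deterministic, so the sender can compute the action $c_a$ that would follow each signal $a\in A$ in the current round. If $c_a=a$ for all $a$, the sender uses $\pi$. Otherwise it feeds $\mu_a$ to each signal with $c_a=a$. To every other signal $a$, it feeds the point mass on a state that minimizes $v(c_a,\cdot)$.

Every signal $a\in A$ is sent infinitely often. After it, $m_a\to v(a,\mu_a)$, while each rival $b$ eventually has $m_b=\min_\omega v(b,\omega)$. By (4) and (G), only $o(t)$ recommendations are disobeyed. Each feeding round produces a disobeyed recommendation with probability at least $p$, so there are $o(t)$ feeding rounds. Hence $\bar u_t\to U(\pi)$. ∎

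## 4 Application: When the Classic Value Survives

### 4.1 The classic value survives exactly for one-dimensional payoffs

**Theorem 4.1.** *Let $v$ satisfy Assumption 3.1. The following are equivalent.*

1. *For every full-support prior and every sender utility, $\lim_{\alpha\downarrow0}\underline{\mathrm{OBJ}}(\alpha)=\mathrm{OPT}^{\mathrm{BP}}$.*
2. *There is a function $f:\Omega\to\mathbb R$ such that every $v(a,\cdot)$ is an affine function of $f$.*

*Proof.* By Theorem 3.1, the limit in statement 1 is $\mathrm{OPT}^{\mathrm{SC}}$. Let $E_a=\{\nu:v(a,\nu)\in I_a\}$, which contains $C_a$.

Assume statement 2. Since $v(a,\cdot)$ is not constant, $v(a,\nu)$ determines the mean of $f$ under $\nu$, and hence the payoffs of all actions. So $E_a=C_a$, and the two programs coincide.

Assume statement 1. Each $E_a$ is convex with nonempty interior. If $E_a\ne C_a$, there is therefore a full-support prior $\mu\in E_a\setminus C_a$. Let the sender get $1$ from $a$ and $0$ otherwise. Always recommending $a$ is self-confirming but is not obedient, so $\mathrm{OPT}^{\mathrm{SC}}=1>\mathrm{OPT}^{\mathrm{BP}}$. Hence $E_a=C_a$ for all $a$.

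The full-dimensional polytopes $C_a$ subdivide the simplex, so any two are joined by a chain in which neighbors share a facet. A facet shared by $C_a=E_a$ and $C_b=E_b$ does not lie in the boundary of the simplex. Both $v(a,\cdot)$ and $v(b,\cdot)$ are therefore constant on it. Two non-constant affine functions that are constant on the same hyperplane are affine functions of each other. Following the chains gives statement 2. ∎

### 4.2 An irrelevant shock gives the sender almost full control

Take any instance in which every action is the unique best response to some belief. Enlarge the state to $(\omega,z)$, which the sender observes. The shock $z$ is independent of $\omega$ and equals $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, where $0<\varepsilon<1/2$. The sender's utility is unchanged. The receiver's payoff is shifted by $z$ and rescaled to $[0,1]$:
$$v'(a,\omega,z)=\frac{v(a,\omega)+z+1}{3}.$$

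**Theorem 4.2.** *The enlarged instance has the same classic value as the original one. For every $\alpha>0$, it satisfies*
$$\underline{\mathrm{OBJ}}(\alpha)=\sum_\omega\mu(\omega)\max_au(a,\omega).$$

*Proof.* Best responses and sender utilities depend only on the marginal belief about $\omega$. So the classic value is unchanged. The enlarged instance satisfies Assumption 3.1.

Fix $a$ and a belief $\nu$ on $\Omega$ at which $a$ is optimal. Combining $\nu$ with $z=-1$ gives $a$ a payoff of at most $1/3$. Combining it with $z=1$ gives at least $2/3$. Action $a$ is optimal in both cases, so $I_a\supseteq[1/3,2/3]$.

Consider the scheme that ignores $z$ and recommends the sender's favorite action at $\omega$. Since $z$ has mean zero, every recommendation pays the receiver between $1/3$ and $2/3$. The scheme is therefore self-confirming, and Theorem 3.1 gives the lower bound. No strategy can earn more than the sender's favorite action in every state. ∎

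For example, the prosecutor of Kamenica and Gentzkow (2011) obtains conviction with probability $0.6$ in the classic model. After the shock is added, a single $\alpha$-perturbation obtains a long-run conviction rate as close to $1$ as desired against every GLIE judge.

## 5 Conclusion and Discussion

For receivers who average their own payoffs, the classic upper bound can depend on the scheme being exactly fixed. Under Assumption 3.1, arbitrarily rare interventions raise the sender's guarantee to the self-confirming value, and in the limit they raise it no further.

The results have three limitations. They are asymptotic, because the GLIE condition specifies no rates. They exclude actions with a constant payoff, whose averages a repair cannot move. They also concern only GLIE receivers, so they make no claim about importance-weighted algorithms such as EXP3.

For a fixed $\alpha>0$, including the unrestricted case $\alpha=1$, we have shown only that $\underline{\mathrm{OBJ}}(\alpha)$ lies between $\mathrm{OPT}^{\mathrm{SC}}$ and $\mathrm{OPT}^{\mathrm{IR}}$. Its exact value when these benchmarks differ remains open.

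## A Missing Proof from Section 2

### A.1 Proof of Example 2.1

**$\varepsilon_n$-greedy.** The $n$-th play is any given action with probability at least $\varepsilon_n/d$. The conditional Borel–Cantelli lemma gives (E). Since $\varepsilon_n\to0$, the strong law gives (G).

**UCB.** A play of $c$ that is not $\gamma$-greedy requires $\sqrt{2\ln n/N_c}>\gamma$. There are thus $O(\gamma^{-2}\ln n)$ such plays of each action, which gives (G). Suppose $N_b$ stays bounded. For large $n$, the index of $b$ exceeds that of every action with $N_c>4N_b$. Then no action is played infinitely often, which is impossible. This gives (E).

**Gaussian Thompson sampling.** While $N_b$ is unchanged, the draw for $b$ exceeds $1$ with a fixed positive probability. Each other draw is at most $1$ with probability at least $1/2$. So $b$ is almost surely played again, which gives (E). All variances then tend to $0$. The conditional probability of a play that is not $\gamma$-greedy therefore tends to $0$, and the strong law gives (G). ∎
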